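# Recursive Clustering Methods in Finite and Infinite Populations: Exact Thresholds for Uniqueness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which partitions can be generated by recursive clustering methods that satisfy the three axioms of Kitti, Pihlava and Salonen (2018). Their theorem states that such a method gives the same partition as repeated maximization of the average degree, or a coarser one. We show that if the population of potential nodes is infinite, the partition must be the same. If the population is finite, even their weaker conclusion can fail. For $n\ge5$, the least population that forces the same partition on all networks with at most $n$ nodes is $n+2$ for nonnegative real weights, $2n-1$ for weights in $[0,1]$, and $3n-1$ for unweighted networks. Anonymity lowers the last number to exactly $2n$. With weights $0$, $1$ and a suitable $\theta$, and without anonymity, the required population exceeds any prescribed function of $n$ for infinitely many $n$.

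JEL Classification: C71; D85

Keywords: networks; clustering; densest subgraph; variable population; lower bounds

## 1. Introduction

We examine how much the axioms of Kitti, Pihlava and Salonen (2018) say about the community structure of a network. A recursive clustering function picks a main cluster, deletes it, and starts again on the remaining nodes. Their function $F$ picks the maximal connected sets of greatest average degree. It satisfies connectedness, independence of irrelevant alternatives, and average degree monotonicity. Their main theorem, to our knowledge the strongest earlier statement about these axioms, concerns the domain of all weighted networks. It says that any function with the three properties generates the partition of $F$ or a coarser one.

How far this can be improved depends on two features of the domain: the number $N$ of potential nodes and the set $W$ of permitted link weights, which we assume to contain zero. Theorem 1 describes, for every $N$, $W$ and network, exactly which sequences of clusters the axioms allow. A main cluster need not be densest. It can fall short of the maximum only if the potential nodes outside it are too few to form a network whose maximum density lies strictly between the two values.

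If $N$ is infinite, such a network always exists. The coarser alternative then never occurs, and the axioms characterize the partition of $F$ (Theorem 2). For finite $N$ we prove matching upper and lower bounds (Theorems 3 and 4). The table gives, for $n\ge5$, the least $N$ that forces the partition of $F$ on all networks with at most $n$ nodes. It holds for both directed and undirected networks.

| Weights $W$ | The three axioms | With anonymity added |
|---|---|---|
| $[0,\infty)$ | $n+2$ | $n+2$ |
| $[0,1]$ | $2n-1$ | $2n-1$ |
| $\{0,1,\dots,w\}$ with $w\ge1$, or all nonnegative integers | $3n-1$ | $2n$ |

With one potential node fewer, some function satisfying the axioms splits a cluster of $F$ in a network with $n+1$ nodes. Thus the thresholds also limit the "same or coarser" theorem itself, which cannot be proved from the subnetworks of the given network alone (Remark 1). Theorem 5 shows that without anonymity no bound in terms of $n$ covers all weight sets, even asymptotically and even if there are only two positive weights.

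Much of the axiomatic work on clustering responds to the impossibility theorem of Kleinberg (2002). Compatible axioms for networks are given by van Laarhoven and Marchiori (2014) and, for unweighted networks, by Willson and Warnow (2024). Bosagh Zadeh and Ben-David (2009) characterize single linkage. Yanagisawa and Hara (2016) impose axioms on the density measure itself. Densest sets can be computed in polynomial time (Goldberg 1984). Tatti (2019) studies a related decomposition which, unlike $F$, keeps counting the links to nodes already removed.

Adding new agents to a problem, or replicating it, is a familiar device in bargaining theory with a variable population (Thomson and Lensberg 1989), and our upper bounds use it. The size of the population also matters in cooperative game theory. For example, Orshan and Sudhölter (2003) characterize the prenucleolus for an infinite universe of players. Our other tools are the existence of balanced graphs (Győri, Rothschild and Ruciński 1985; Ruciński and Vince 1986) and classical ideas about Farey fractions and Liouville numbers (Hardy and Wright 2008). We prove the versions that we need.

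Section 2 sets up the model and the axioms. Section 3 contains the results, with some proofs deferred to the Appendix.

## 2. Preliminaries

Fix a set of weights $W\subseteq[0,\infty)$ with $0\in W$. Fix also a *population* of $N$ potential nodes: the set $\{1,\dots,N\}$, or all positive integers if $N=\infty$. A network $G=(V,A)$ has a finite nonempty node set $V$ taken from the population, and weights $a_{ij}\in W$ with $a_{ii}=0$. The *domain* is either the set of all such networks or the set of all undirected ones, for which $a_{ij}=a_{ji}$. Every result holds for both choices.

The *strength* of the pair $\{i,j\}$ is $a_{ij}+a_{ji}$ in the directed domain and $a_{ij}$ in the undirected domain. A *link* is a pair of positive strength, and a *unit link* has strength one. Connectedness refers to links, so directions are ignored. The subnetwork induced by $S\subseteq V$ is $G[S]$.

Let $e(S)$ be the total strength of the pairs inside $S$. The *density* of a nonempty set $S$ and the maximum density of $G$ are

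$$v(S)=\frac{e(S)}{|S|},\qquad v^*(G)=\max_{\emptyset\ne S\subseteq V}v(S).$$

In the directed domain $v$ is the average degree used by Kitti et al. (2018). In the undirected domain it is half of that, which affects neither the axioms nor $F$.

A *recursive clustering function* $f$ assigns to every network in the domain a nonempty collection of disjoint nonempty node sets, its *main clusters*. These are deleted, and the rule is applied to the remaining subnetwork until no node is left. The sets obtained form the partition $f(G)$. A *listing* of $f(G)$ is a sequence $\langle C_1,\dots,C_m\rangle$ of all these clusters, with earlier stages first and clusters of the same stage in any order. For any ordered partition $\langle C_1,\dots,C_m\rangle$ of $V$ we write

$$G_k=G[C_k\cup\dots\cup C_m].$$

### 2.1. Axioms

Axioms 1–3 are those of Kitti et al. (2018). If a network has several main clusters, the axioms apply to each of them.

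A network $G'=(V',A')$ in the domain is a *$C$-reduction* of $G$ if $C\subseteq V'\subseteq V$ and $a'_{ij}\le a_{ij}$ for all $i,j\in V'$, with equality when $i,j\in C$.

**Axiom 1** (Connectedness). Every cluster is connected.

**Axiom 2** (Independence of Irrelevant Alternatives). A main cluster $C$ of $G$ is a main cluster of every $C$-reduction of $G$.

**Axiom 3** (Average Degree Monotonicity). A main cluster $C\ne V$ of $G$ satisfies $v(C)\ge v(V)$, and $v(C)>v(V)$ if $V$ is connected.

We call $f$ *admissible* if it satisfies Axioms 1–3. In any listing of an admissible function, Axiom 2 makes $C_k$ a main cluster of $G_k$. The next axiom is used only in Theorem 4.

**Axiom 4** (Anonymity). If the nodes of a network are renamed, its main clusters are renamed accordingly.

### 2.2. Clustering function $F$ and closed sets

Since strengths are nonnegative,

$$e(S\cup T)+e(S\cap T)\ge e(S)+e(T).\tag{1}$$

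Fix $B\subseteq V$, possibly empty, and let $\mu$ be the greatest density of a nonempty superset of $B$. If two supersets $S$ and $T$ attain $\mu$, then $e(S\cap T)\le\mu|S\cap T|$, so by (1) their union attains $\mu$ too. Hence there is a largest maximizer $U_B(G)$, which contains all the others.

Write $U(G)=U_\emptyset(G)$, and call the connected components of $U(G)$ the *peaks* of $G$. Their densities are at most $v^*(G)$ and have weighted average $v^*(G)$, so each equals $v^*(G)$. The peaks are therefore the maximal connected sets of greatest density. The function $F$ takes the peaks as its main clusters.

A nonempty connected set $C$ is *closed* in $G$ if $v(S)\le v(C)$ whenever $C\subsetneq S\subseteq V$, with strict inequality when $S$ is connected. A function whose main clusters are always closed satisfies Axioms 1 and 3. A closed set that is not a peak is *exceptional*.

Let $\Sigma(m)$ be the set of values $v^*(H)$ of networks $H$ in the domain with at most $m$ nodes. In particular $\Sigma(0)=\emptyset$, and $m=\infty$ imposes no restriction. A nonempty set $C\subseteq V$ satisfies the *gap condition* in $G$ if

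$$\Sigma(N-|C|)\cap\big(v(C),\,v^*(G)\big)=\emptyset.\tag{2}$$

The interval is open, so every peak satisfies (2).

## 3. Results

The first lemma collects the basic facts about closed sets. Part (ii) is closely related to Lemma 1 of Kitti et al. (2018).

**Lemma 1.** *Let $G$ be a network.*

*(i) Every peak is closed.*

*(ii) If $C$ is exceptional, then $v(C)<v^*(G)$ and $U(G)\subsetneq C$, and $C$ contains a link of strength less than $v^*(G)$.*

*(iii) Let $C$ be closed and let $G'$ be a $C$-reduction of $G$. Then $v^*(G')=v^*(G)$ and $U(G')\subseteq U(G)$. If $C$ is a peak of $G$, it is a peak of $G'$. If $C$ is exceptional in $G$, then $U(G')=U(G)$.*

*(iv) If $D$ is one of several peaks of $G$, then the peaks of $G[V\setminus D]$ are the other peaks of $G$.*

*Proof.* See the Appendix. □

By (i) and (iii), $F$ is admissible on every domain. The next lemma uses nodes that need not belong to the given network.

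**Lemma 2.** *If $f$ is admissible and $C$ is a main cluster of $G$, then $C$ is closed and satisfies the gap condition in $G$.*

*Proof.* By Axiom 2, $C$ is a main cluster of $G[S]$ whenever $C\subseteq S\subseteq V$. Axioms 1 and 3 then show that $C$ is closed.

Suppose that (2) fails. Then $C$ is exceptional, and some network $H$ with at most $N-|C|$ nodes has $v(C)<v^*(H)<v^*(G)$. After restricting $H$ to a densest set and renaming its nodes, we may assume that its node set $K$ is disjoint from $C$ and that $v(K)=v^*(H)$.

Let $J$ consist of $G[C]$ and $H$, with no links between them. Since $U(G)\subseteq C$ and $v^*(H)<v^*(G)$, we have $U(J)\subseteq C$. Let $X$ be a main cluster of $J$. It is closed, so it meets $U(J)$ by Lemma 1(ii). It is connected, so $X\subseteq C$.

By Axiom 2, both $X$ and $C$ are main clusters of $G[C]$. Distinct main clusters are disjoint, so $X=C$. But $v(C\cup K)>v(C)$ in $J$, so $C$ is not closed in $J$. This is a contradiction. □

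For the converse we have to define a function on the whole domain. A set selected in one network may cease to be closed when nodes and links are added, and the following lemma supplies its replacement. For a nonempty connected set $B$, let $X(B,G)$ be the component of $U_B(G)$ that contains $B$.

**Lemma 3.** *Suppose that $B$ is connected, $U(G)\subsetneq B$, and $B$ satisfies the gap condition in $G$. Then $X=X(B,G)$ is exceptional in $G$, and $X(B,G')=X$ for every $X$-reduction $G'$ of $G$. If $B$ is closed, then $X=B$.*

*Proof.* Put $Y=U_B(G)$, $\mu=v(Y)\ge v(B)$ and $Z=Y\setminus X$. Suppose that $Z$ is nonempty. Then $v^*(G[Z])\in\Sigma(N-|B|)$, and $v^*(G[Z])<v^*(G)$ because $Z$ is disjoint from $U(G)$. The gap condition gives $v(Z)\le v(B)\le\mu$. There are no links between $X$ and $Z$, so $v(X)\ge\mu$. Hence $v(X)=\mu$, and this also holds if $Z$ is empty.

Every superset of $X$ has density at most $\mu$, and equality requires it to lie in $Y$. A connected set between $X$ and $Y$ equals $X$. So $X$ is closed. It is not a peak, because it properly contains $U(G)$.

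In an $X$-reduction $G'$ no density increases, while $X$ remains connected and keeps density $\mu$. Therefore $X\subseteq U_B(G')\subseteq Y$. There are still no links between $X$ and $Y\setminus X$, so $X(B,G')=X$.

Finally, if $B$ is closed and $X\neq B$, then $v(X)<v(B)\le\mu$, which is false. □

**Theorem 1.** *Fix $W$ and $N$. Let $G$ be a network and $\langle C_1,\dots,C_m\rangle$ an ordered partition of its nodes. The following are equivalent.*

*(a) The sequence is a listing of $f(G)$ for some admissible $f$.*

*(b) For every $k$, the set $C_k$ is closed and satisfies the gap condition in $G_k$.*

*When (b) holds, $f$ can be chosen to have exactly one main cluster in every network.*

*Proof.* Lemma 2 shows that (a) implies (b).

Assume (b). Call $\lambda_k=v^*(G_k)$ the *level* of the index $k$, and call $k$ exceptional if $C_k$ is exceptional in $G_k$. The levels are nonincreasing. If $k<m$ is exceptional, then $G_{k+1}$ contains no node of $U(G_k)$, so $\lambda_{k+1}<\lambda_k$. Thus each level has at most one exceptional index, and that index is the last of its level.

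For each $\lambda\ge0$ choose a linear order $\prec_\lambda$ of the population with two properties.

- It begins with the nodes of the nonexceptional sets $C_k$ of level $\lambda$, in increasing order of $k$.
- If level $\lambda$ has an exceptional index $l$, it ends with the nodes of $U(G_l)$.

These requirements are compatible because $U(G_l)\subseteq C_l$.

Let $H$ be any network and put $\lambda=v^*(H)$. Call $H$ *special* if

- level $\lambda$ has an exceptional index $l$,
- $U(H)=U(G_l)$, and
- $H$ contains all nodes of $C_l$, and each weight inside $C_l$ is at least as large in $H$ as in $G$.

If $H$ is special, its main cluster is $X(C_l,H)$. Otherwise its main cluster is the peak containing the $\prec_\lambda$-first node of $U(H)$. This defines $f$.

*Admissibility at special networks.* In a special $H$, the set $C_l$ is connected and properly contains $U(H)$. Its density is at least its density in $G_l$, so it satisfies the gap condition in $H$. By Lemma 3, $X=X(C_l,H)$ is exceptional, and in particular closed.

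Let $H'$ be an $X$-reduction of $H$. By Lemma 1(iii), $v^*(H')=\lambda$ and $U(H')=U(H)$. The weights inside $C_l$ are unchanged, so $H'$ is special. Its main cluster is $X$ by Lemma 3.

*Admissibility at other networks.* Let $i$ be the first node of $U(H)$ and let $D$ be its peak, which is closed. Let $H'$ be a $D$-reduction of $H$. By Lemma 1(iii), $v^*(H')=\lambda$, the set $D$ is a peak of $H'$, and $i$ is the first node of $U(H')$. It remains to show that $H'$ is not special.

If it were, then $i\in U(H')=U(G_l)$. The nodes of $U(G_l)$ come last in the order and $i$ is first in $U(H)$, so

$$U(H)\subseteq U(G_l)=U(H')\subseteq U(H).$$

Moreover, $H$ contains the nodes of $H'$ with weights at least as large. Hence $H$ would be special, contrary to assumption.

*The partition of $G$.* If $k$ is exceptional, then $G_k$ is special, and its main cluster is $C_k$ by the last assertion of Lemma 3.

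If $k$ is not exceptional, then $C_k$ is a peak of $G_k$. For an exceptional index $l$, the set $U(G_l)\subseteq C_l$ is disjoint from $C_k$, so $U(G_l)\ne U(G_k)$. Thus $G_k$ is not special. The nodes of $C_k$ precede all other nodes of $G_k$ in $\prec_{\lambda_k}$, so the main cluster is again $C_k$. □

*Example 1.* Let $W=[0,\infty)$, and let $G$ be the path $1,2,3,4$ with link strengths $6,2,1$ in this order. Then $F(G)=\langle\{1,2\},\{3,4\}\rangle$ and $v^*(G)=3$. The set $C=\{1,2,3\}$ is closed, since $v(C)=8/3>9/4=v(V)$.

If $N=4$, then $C$ satisfies the gap condition because $\Sigma(1)=\{0\}$. Some admissible function therefore generates $\langle\{1,2,3\},\{4\}\rangle$, which splits a cluster of $F$. If $N\ge5$, this is impossible, since two nodes joined by a link of strength $11/2$ have density strictly between $8/3$ and $3$. ◁

To apply Theorem 1 we need networks with a prescribed maximum density. For $w=1$ the next lemma is the known existence theorem for balanced graphs (Győri, Rothschild and Ruciński 1985; Ruciński and Vince 1986). The proof uses the idea, familiar from that literature, of spreading links evenly around a cycle.

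**Lemma 4.** *Let $p,q,w$ be positive integers with $q\ge3$ and $q\le p\le wq(q-1)/2$. The pairs of $q$ nodes can be given strengths in $\{0,1,\dots,w\}$ so that the maximum density is $p/q$.*

*Proof.* See the Appendix. □

Call $f$ *$n$-exact* if it generates the same unordered partition as $F$ on every network with at most $n$ nodes. Call it *$n$-coarse* if on every such network each cluster of $f$ is a union of clusters of $F$.

**Lemma 5.** *Suppose that an admissible $f$ has no exceptional main cluster of size at most $n$ in any network. Then, on networks with at most $n$ nodes, every listing of $f(G)$ is a listing of $F(G)$. In particular $f$ is $n$-exact. It is also $(n+1)$-coarse.*

*Proof.* Take a listing of $f(G)$ whose clusters all have at most $n$ nodes. By Lemma 2 and the assumption, each $C_k$ is a peak of $G_k$. By Lemma 1(iv), the listing first exhausts the peaks of $G$, then those of $G[V\setminus U(G)]$, and so on. It is thus a listing of $F(G)$. If $|V|\le n+1$, the only other possibility is $f(G)=\langle V\rangle$, the coarsest partition. □

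**Theorem 2.** *Let $N=\infty$ and let $W$ be any weight set containing zero. If $f$ is admissible, then every listing of $f(G)$ is a listing of $F(G)$, for every network $G$. In particular, $f$ and $F$ generate the same partitions.*

*Proof.* Let $C$ be exceptional in a network $G$. By Lemma 1(ii), it contains a link of strength $s<v^*(G)$. Choose a fraction $p/q$ with

$$\max\{s,v(C)\}<sp/q<v^*(G).$$

After multiplying $p$ and $q$ by a large integer, we have $q\ge3$ and $q\le p\le q(q-1)/2$. Apply Lemma 4 with $w=1$, and replace each unit link by a copy of the link of strength $s$. The resulting network has weights in $W$ and maximum density $sp/q$.

So no exceptional set satisfies the gap condition. Lemmas 2 and 5 complete the proof. □

*Remark 1.* Theorem 2 implies Theorem 1 of Kitti et al. (2018). The argument printed there, however, applies the axioms only to $G$ and its subnetworks. It would therefore work equally well for $N=4$, where Example 1 contradicts its conclusion. The step that needs additional nodes is the assertion that a cluster of $F$ which meets a main cluster of $f$ must lie inside it. ◁

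We now find the exact number of nodes required. Say that weights are *integral* if $W=\{0,1,\dots,w\}$ for some $w\ge1$, or if $W$ is the set of all nonnegative integers. Put

$$T(n)=\begin{cases}n+2&\text{if }W=[0,\infty),\\ 2n-1&\text{if }W=[0,1],\\ 3n-1&\text{if weights are integral.}\end{cases}$$

**Theorem 3.** *Let $W$ be one of these sets and let $n\ge5$.*

*(i) For $N\ge n$, all admissible functions are $n$-exact if and only if $N\ge T(n)$.*

*(ii) For $N\ge n+1$, all admissible functions are $(n+1)$-coarse if and only if $N\ge T(n)$.*

*Proof. Upper bounds.* Let $N\ge T(n)$. By Lemmas 2 and 5 it suffices to show that an exceptional set $C$ of size $c\le n$ in a network $G$ violates (2). Let $D\subsetneq C$ be a peak, of size $d\le n-1$. We need a network with at most $T(n)-n$ nodes whose maximum density lies strictly between $v(C)$ and $v(D)$.

If $W=[0,\infty)$, take two nodes joined by a link of suitable strength.

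If $W=[0,1]$, take $G[D]$ and multiply all its weights by a number slightly less than one.

If weights are integral, Lemma 1(ii) gives $v(D)>1$, so $e(D)\ge d+1$. Connectedness gives $e(C)\ge c-1$. Put $p=e(C)+e(D)$ and $q=c+d$, and let $w'$ be the greatest strength inside $C$. Then $3\le q\le2n-1$ and

$$q\le p\le w'\binom c2+w'\binom d2\le w'\binom q2 .$$

All the strengths $0,1,\dots,w'$ are available in the domain. Lemma 4 gives a network on $q$ nodes with maximum density $p/q$, which lies strictly between $v(C)$ and $v(D)$.

*Lower bounds.* We construct a network $G^n$ on the nodes $D=\{1,\dots,n-1\}$, $x=n$ and $y=n+1$. Write $\lambda=v(D)$, and let $\tau$ be the total strength between $x$ and $D$.

- If $W=[0,\infty)$ or weights are integral, $D$ is a cycle with one chord, all of unit links, and $x$ has one unit link to $D$. Here $\lambda=n/(n-1)$ and $\tau=1$. Proper subsets of $D$ have density at most one.
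- If $W=[0,1]$, let $\beta\in\{1,2\}$ be the greatest strength available in the domain. All pairs in $D$ have strength $\beta$, so $\lambda=\beta(n-2)/2$. Put $\tau=\beta(n-3)/2$, and link $x$ to each node of $D$ with strength $\tau/(n-1)$.

In both cases the only link of $y$ is a unit link to $x$. We have $1\le\tau<\lambda$ and

$$e(S)\le\lambda|S\cap D|+\tau|S\setminus D|$$

for all $S$. Hence $U(G^n)=D$ and $F(G^n)=\langle D,\{x,y\}\rangle$. The set $C=D\cup\{x\}$ is connected and $v(C)>\tau\ge1$. Adding $y$ lowers its density, so $C$ is closed.

Let $N=T(n)-1$. We check that $C$ satisfies the gap condition. If $W=[0,\infty)$, then $\Sigma(N-n)=\Sigma(1)=\{0\}$. If $W=[0,1]$, then $\Sigma(N-n)=\Sigma(n-2)\subseteq[0,\tau]$.

If weights are integral, then $v(C)=(n+1)/n$, and every element of $\Sigma(N-n)$ is a fraction $p/q$ with $q\le2n-2$. Suppose that such a fraction lies strictly between $v(C)$ and $\lambda$. Then

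$$\frac1{n(n-1)}=\Big(\frac n{n-1}-\frac pq\Big)+\Big(\frac pq-\frac{n+1}n\Big)\ge\frac1{q(n-1)}+\frac1{qn}=\frac{2n-1}{q\,n(n-1)}.$$

This gives $q\ge2n-1$, a contradiction.

By Theorem 1, some admissible $f$ generates $\langle C,\{y\}\rangle$ for $G^n$. It splits $\{x,y\}$, so it is not $(n+1)$-coarse. By Axiom 2 it generates $\langle C\rangle$ for $G^n[C]$, whereas $F$ generates $\langle D,\{x\}\rangle$. So it is not $n$-exact.

The restriction of $f$ to a smaller population is admissible. This covers the remaining values of $N$ in (i) and (ii). □

The functions constructed in Theorem 1 depend on the names of the nodes. The next result shows how much of the lower bound remains when this is forbidden.

**Theorem 4.** *(i) For every $W$ and $n$, if $N\ge2n$, then every anonymous admissible function is $n$-exact and $(n+1)$-coarse.*

*(ii) For the weight sets of Theorem 3 and $n\ge5$, both statements of that theorem hold for anonymous admissible functions with $T(n)$ replaced by $\min\{T(n),2n\}$.*

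*Proof.* See the Appendix. □

If $W$ is finite, there are finitely many networks with at most $n$ nodes, up to renaming. The proof of Theorem 2 then shows that some finite population forces $n$-exactness. Without anonymity, its size can grow arbitrarily fast along a sequence of values of $n$, even for a fixed set of three weights.

**Theorem 5.** *For every function $g$ from the positive integers to the positive integers, there is $\theta\in(2,4)$ with the following property. Let $W=\{0,1,\theta\}$. For infinitely many $n$, there is an admissible function on a population of size $N=n-1+g(n)$ that is not $n$-coarse.*

*Proof.* For $m\ge3$, let $O_m$ be the set of $\lambda\in(1,2)$ such that

$$\frac pq<\lambda<\frac pq+\frac1{q\,g(q+3)}\tag{3}$$

for some integers $p,q$ with $m\le q<p<2q$. Each $O_m$ is open and dense in $(1,2)$. By the Baire category theorem, some $\lambda$ lies in all of them. Put $\theta=2\lambda$. Then (3) holds for pairs with $q<p<2q$ and $q$ arbitrarily large. Fix such a pair with $q\ge3$, and put $n=q+3$ and $r=p-q$.

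The network $G$ has three parts.

- The pair $D=\{1,2\}$ is a link of strength $\theta$.
- The set $K=\{z_1,\dots,z_q\}$ is a cycle of unit links. The node $z_i$ has a unit link to node $1$ exactly when $\lfloor ir/q\rfloor-\lfloor(i-1)r/q\rfloor=1$. There are $r$ such nodes.
- The node $y$ has a unit link to $z_1$.

Suppose that a nonempty proper subset $S$ of $K$ consists of $t$ maximal arcs of the cycle. It contains $|S|-t$ cycle links. By telescoping along each arc, it has at most $r|S|/q+t$ links to node $1$. The total is at most $p|S|/q$, and this bound also holds for $S=K$. Consequently every $S\subseteq V$ satisfies

$$e(S)\le\lambda|S\cap D|+\frac pq|S\setminus D|.$$

So $U(G)=D$ and $v^*(G)=\lambda$. The remaining set $K\cup\{y\}$ is connected, has density one, and has no denser subset. Hence $F(G)=\langle D,K\cup\{y\}\rangle$.

The set $C=D\cup K$ is connected, and

$$v(C)=\frac{2\lambda+p}{2+q}>\frac pq>1.$$

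Adding $y$ lowers the density, so $C$ is closed.

Let $H$ have at most $N-|C|=g(n)$ nodes, and suppose that $v^*(H)<\lambda$. Then $H$ has no weight $\theta$, since a pair carrying that weight has density at least $\lambda$. So $v^*(H)$ is a fraction with denominator at most $g(n)$. If it exceeded $p/q$, it would be at least $p/q+1/(q\,g(n))$, which exceeds $\lambda$ by (3). Therefore $v^*(H)\le p/q<v(C)$, and $C$ satisfies the gap condition.

By Theorem 1, some admissible function generates $\langle C,\{y\}\rangle$. This partition splits $K\cup\{y\}$. □

In these constructions a single cluster of $F$ is split. The disagreement can also extend over the whole network.

*Example 2.* Let $N\ge4$ be even, $R=N^2$ and $W=\{0,1,R,R^2,\dots\}$. Let $G$ be the path $1,\dots,N$ in which $\{i,i+1\}$ has strength $R^{N-1-i}$.

Consider a final segment of the path whose first link has strength $s$. Charge each link to its right endpoint. Every node after the first two is charged at most $s/R$, so the first pair is the only peak. An initial interval of the segment with at least two nodes has density at least $s/N>s/R$, and is therefore closed. It also satisfies the gap condition: a network with maximum density below $s/2$ has weights at most $s/R$, and hence maximum density at most $(N-1)s/R<s/N$.

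Thus $F(G)=\langle\{1,2\},\{3,4\},\dots,\{N-1,N\}\rangle$, while some admissible function generates $\langle\{1,2,3\},\{4,5\},\dots,\{N\}\rangle$. It splits every cluster of $F$ except the first. ◁

## Appendix

*Proof of Lemma 1.* Write $\lambda=v^*(G)$ and $U=U(G)$.

(i) Every superset of a peak has density at most $\lambda$. A connected superset of density $\lambda$ lies in $U$, and so it equals the peak.

(ii) A closed set of density $\lambda$ is a connected subset of $U$. It lies in a peak of the same density, and by closedness it equals that peak. Hence an exceptional set $C$ has $v(C)<\lambda$. By (1),

$$e(C\cup U)\ge e(C)+e(U)-e(C\cap U)\ge e(C)+\lambda|U\setminus C|.$$

If $U\setminus C$ were nonempty, this would give $v(C\cup U)>v(C)$, contradicting closedness. So $U\subseteq C$, and the inclusion is proper because the densities differ.

Let $D$ be a peak. Since $C$ is connected, some $x\in C\setminus D$ has a link to $D$. By (i), $e(D\cup\{x\})<\lambda(|D|+1)=e(D)+\lambda$. So this link has strength less than $\lambda$.

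(iii) In $G'$ no density increases, and subsets of $C$ keep their densities. By (ii), $C$ contains a set of density $\lambda$. Hence $v^*(G')=\lambda$, and every densest set of $G'$ is densest in $G$. This gives $U(G')\subseteq U$.

If $C$ is a peak of $G$, then it is a connected subset of $U(G')$ with no links to $U\setminus C$, so it is a peak of $G'$. If $C$ is exceptional, then $U\subseteq C$ keeps density $\lambda$, so $U(G')=U$.

(iv) The set $U\setminus D$ has density $\lambda$ and contains every set of density $\lambda$ that is disjoint from $D$. So it equals $U(G[V\setminus D])$. □

*Proof of Lemma 4.* Take the residues modulo $q$ as nodes. For $1\le j\le q/2$, let *layer $j$* consist of the pairs $\{i,i+j\}$. The layers partition the set of all pairs. A layer has $L=q$ pairs if $j<q/2$, and $L=q/2$ pairs if $j=q/2$. Each node lies in $2L/q$ pairs of the layer, so at most $L|S|/q$ of its pairs lie inside a set $S$.

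List every layer $w$ times, beginning with layer 1, which is a cycle. Take the longest initial part of the list that has at most $p$ pairs in total, counted with repetition. It includes the first cycle, because $p\ge q$. Let $r$ be the number of pairs still missing.

If $r>0$, the next layer $j$ has size $L>r$. Put

$$\varepsilon_i=\lfloor ir/L\rfloor-\lfloor(i-1)r/L\rfloor\in\{0,1\}.$$

This sequence has period $L$, which divides $q$. From layer $j$ take the pairs $\{i,i+j\}$ with $\varepsilon_i=1$. There are exactly $r$ of them.

Give each pair a strength equal to the number of times it has been taken. All strengths are at most $w$, and their sum is $p$. So the whole node set has density $p/q$.

Let $S$ be a nonempty proper subset that consists of $t$ maximal arcs of the first cycle. That cycle contributes $|S|-t$ to $e(S)$. The other complete layers contribute at most $(p-q-r)|S|/q$.

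If $r>0$, telescoping along each arc gives $\sum_{i\in S}\varepsilon_i\le r|S|/L+t$. A pair of the incomplete layer that lies inside $S$ is counted $q/L$ times in this sum. So that layer contributes at most $r|S|/q+t$.

Adding the three contributions gives $e(S)\le p|S|/q$. □

*Proof of Theorem 4.* (i) Suppose that $C$ is an exceptional main cluster of a network $G$, with $|C|\le n$. By Axiom 2, $C$ is a main cluster of $G[C]$. Since $N\ge2n$, the domain contains a network $J$ made of two disjoint copies of $G[C]$ with no links between them.

A main cluster $X$ of $J$ is connected, so it lies in one copy. By Axiom 2 it is a main cluster of that copy. By anonymity the whole copy is also a main cluster of that copy, so the two sets coincide. Now $X$ is closed in $J$ and $v(X)=v(C)<v^*(J)$. Lemma 1(ii) gives $U(J)\subseteq X$. But $U(J)$ meets both copies, a contradiction. Lemma 5 now proves (i).

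(ii) The upper bounds follow from (i) and Theorem 3. For the lower bounds put $N=\min\{T(n),2n\}-1$, and take $G^n$, $C$, $\lambda$ and $\tau$ from the proof of Theorem 3. Then $N<2n$ and

$$\Sigma(N-n)\cap(\tau,\lambda)=\emptyset.\tag{4}$$

For $W=[0,\infty)$ and $W=[0,1]$, this was shown in that proof. For integral weights $N-n=n-1$ and $\tau=1$, and a fraction greater than one with denominator at most $n-1$ is at least $n/(n-1)=\lambda$.

In any network $H$, say that a node outside a peak $E$ is *attached* to $E$ if its total strength to $E$ is at least $\tau$. Call $E$ *marked* if $v^*(H)=\lambda$, $|E|\ge n-1$, and some node is attached to $E$. We define $f$ in two cases.

*Case 1: some peak of $H$ is unmarked.* The main clusters are the unmarked peaks, which are closed. Let $E$ be one of them. In an $E$-reduction the maximum density is unchanged, $E$ remains a peak, and no new node becomes attached to it. So $E$ remains unmarked, and it remains a main cluster.

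*Case 2: all peaks of $H$ are marked.* Let $B$ consist of $U(H)$ and all nodes attached to a peak. Each peak, together with its attached nodes, forms a connected set of at least $n>N/2$ nodes. Any two of these sets intersect, so $B$ is connected.

Distinct peaks are not linked, so the attached nodes lie outside $U(H)$. Hence $U(H)\subsetneq B$ and

$$e(B)\ge\lambda|U(H)|+\tau|B\setminus U(H)|\ge\tau|B|.$$

Since $|B|\ge n$, (4) shows that $B$ satisfies the gap condition. The main cluster of $H$ is defined to be $X=X(B,H)$. By Lemma 3 it is exceptional, and in particular closed.

Let $H'$ be an $X$-reduction of $H$. By Lemma 1(iii), $v^*(H')=\lambda$ and $U(H')=U(H)$. The weights inside $B$ are unchanged and no weight increases, so $H'$ has the same peaks and the same attached nodes as $H$. Thus $H'$ falls under Case 2 with the same $B$. By Lemma 3 its main cluster is $X$.

So $f$ is admissible. Its definition does not refer to the names of nodes, so it is anonymous.

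In $G^n$ the only peak $D$ is marked, and $x$ is its only attached node. Thus $B=C$, and since $C$ is closed, it is the main cluster. As in the proof of Theorem 3, $f$ is neither $n$-exact nor $(n+1)$-coarse, and its restrictions cover the smaller populations. □
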